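# A short proof of the mistake bounds for Bayesian on-line learning of disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Helmbold, Panizza and Warmuth found a probabilistic model in which the Bayes posterior over all monotone disjunctions of $n$ variables can be stored in $n$ weights. They proved that the mistake-driven version of the resulting algorithm, Bayes-BEG, makes $O(k\log n)$ mistakes on every sequence consistent with a disjunction of size $k$. We give a short, self-contained proof of these results. One inequality between the two normalizing factors of the update shows that every mistake multiplies the probability assigned to the target by at least a constant greater than one. This argument covers both of their parameter settings and gives smaller bounds for all $n$ and $k$. It also gives a mistake bound for sequences with attribute errors.

*Keywords:* On-line learning; Monotone disjunctions; Bayes algorithm; Mistake bounds

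## 1. Introduction

An on-line learner for disjunctions receives Boolean instances one at a time and must guess each label before it is revealed. We want the number of wrong guesses to be small whenever a disjunction of $k$ of the $n$ attributes explains the labels. A *direct* algorithm for this problem stores a weight for every disjunction. An *indirect* algorithm, such as Littlestone's Winnow [6], stores only a weight for every attribute.

Helmbold, Panizza and Warmuth [5] connected the two kinds of algorithm. Their main result has two parts. First, in a suitable model the direct Bayes algorithm coincides with an indirect algorithm, Bayes-BEG, whose update is related to Bylander's [2] (Theorems 1 and 2 of [5]). Second, if Bayes-BEG updates only after mistakes, then it makes $O(k\log n)$ mistakes on any noise-free sequence (Theorems 3 and 4 of [5], for two settings of the parameters). We prove all four theorems, with the same numbering, algorithm and parameters. We do not revisit the companion results of [5] on Thresholded-BEG and Normalized Winnow.

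The difficulty lies in the mistake bounds. Bayes-BEG predicts with nonlinear transforms of its weights, and the proofs in [5], the only ones we know, follow the sum of these transforms. They count promotions and demotions separately, cap the individual weights, and use four monotonicity properties of quotients of logarithms. Our proof needs none of these steps. The prediction rule compares the ratio of the update's two possible normalizing factors with a threshold, and a weighted geometric mean of these factors is at most one. A mistake therefore gives an upper bound on the factor that is actually used. What remains is to check two numerical inequalities for each parameter setting.

Our measure of progress is not new. The negative logarithm of the target's probability is a relative entropy, whose use in mistake bounds goes back to Littlestone [7]; see also [1, 4]. The closest argument to ours is in [5] itself, where Theorems 5 and 6 use this measure, the identity (4.1) below and the estimate $1+u\le e^u$ for Thresholded-BEG. That algorithm replaces the Bayes prediction by a threshold on $\boldsymbol w\cdot\boldsymbol x$. The step added here is to eliminate $\boldsymbol w\cdot\boldsymbol x$ between the two estimates, which lets the method handle the Bayes prediction itself. The general idea of using a mistake to bound a normalizing factor is familiar from the Halving and Weighted Majority algorithms [6, 10]. Worst-case analyses of Bayes algorithms appear in [3] and, for mistake-driven versions, in the work of Littlestone [8] and of Littlestone and Mesterharm [9].

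Section 2 fixes notation. Section 3 derives Bayes-BEG, and Section 4 proves its mistake bounds, first without noise and then with it.

## 2. On-line learning of disjunctions

We identify a monotone disjunction with the indicator vector $\boldsymbol d\in\{0,1\}^n$ of its attributes. Its size is $k=\sum_i d_i$, and its value on $\boldsymbol x\in\{0,1\}^n$ is 1 exactly when $\boldsymbol d\cdot\boldsymbol x\ge1$.

A sequence $S$ of examples $(\boldsymbol x,y)\in\{0,1\}^n\times\{0,1\}$ is *consistent* with $\boldsymbol d$ if every label equals this value. More generally, the number of *attribute errors* of $\boldsymbol d$ on $S$ is the least number of instance bits that must be flipped to make $S$ consistent with $\boldsymbol d$. For $k\ge1$, an example with $y=0$ contributes $\boldsymbol d\cdot\boldsymbol x$ errors. An example with $y=1$ contributes one error if $\boldsymbol d\cdot\boldsymbol x=0$ and none otherwise.

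A weight vector $\boldsymbol w\in[0,1]^n$ encodes the distribution

$$Q_{\boldsymbol w}(\boldsymbol d)=\prod_{i=1}^n w_i^{d_i}(1-w_i)^{1-d_i}$$

over disjunctions. Throughout, $0^0=1$. We omit trial indices and write $\boldsymbol w$ and $\boldsymbol w'$ for the weights before and after an update.

## 3. Deriving the indirect algorithm

### 3.1. The Bayesian model

The model of [5] gives every attribute its own label bit. The target $\boldsymbol d$ is drawn from a product distribution. Each instance $\boldsymbol x$ is drawn independently of $\boldsymbol d$ and of the past. Given $\boldsymbol d$, $\boldsymbol x$ and the past, the bits of the *vector-label* $\boldsymbol y\in\{0,1\}^n$ are independent, with laws $P(y_i\mid x_i,d_i)$.

This component law has parameters $0\le\beta_0<1<\beta_1$ and $0<\gamma<1$. Put

$$a=\beta_1-1,\qquad b=1-\beta_0,\qquad \lambda=\frac{b}{a+b},\qquad g=\frac{\gamma}{1-\gamma}.$$

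The law used in [5] can then be written as

$$P(y\mid x,d)=\rho(y\mid x)\,\beta_y^{xd},\tag{3.1}$$

where $\rho(1\mid1)=\lambda$, $\rho(0\mid1)=1-\lambda$, $\rho(1\mid0)=1-\gamma$ and $\rho(0\mid0)=\gamma$. It sums to one over $y$ because $\lambda a=(1-\lambda)b$.

### 3.2. The update and the prediction

For an example $(\boldsymbol x,\boldsymbol y)$ define

$$N_{\boldsymbol y}=\prod_{i=1}^n\bigl(1-w_i+w_i\beta_{y_i}^{x_i}\bigr),\qquad 
w_i'=\frac{w_i\beta_{y_i}^{x_i}}{1-w_i+w_i\beta_{y_i}^{x_i}}.\tag{3.2}$$

Whenever $N_{\boldsymbol y}>0$, checking $d_i=0$ and $d_i=1$ in each factor gives the identity

$$Q_{\boldsymbol w'}(\boldsymbol d)=\frac{Q_{\boldsymbol w}(\boldsymbol d)\prod_i\beta_{y_i}^{x_id_i}}{N_{\boldsymbol y}}.\tag{3.3}$$

**Theorem 1.** *Under the law (3.1), if the posterior before a trial is $Q_{\boldsymbol w}$, then the posterior after any example of positive probability is $Q_{\boldsymbol w'}$. Thus $n$ weights encode the posterior at all times.*

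*Conversely, suppose that for some component law and some weight $0<w<1$, Bayes' rule is defined and agrees with the update (3.2) for all $x,y\in\{0,1\}$. Then that law is (3.1) for some $0<\gamma<1$.*

**Proof.** Given $\boldsymbol x$ and the past, the joint probability of $\boldsymbol d$ and $\boldsymbol y$ is $Q_{\boldsymbol w}(\boldsymbol d)\prod_i\rho(y_i\mid x_i)\beta_{y_i}^{x_id_i}$. Summing over $\boldsymbol d$ gives

$$P(\boldsymbol y\mid\boldsymbol x,\text{past})=N_{\boldsymbol y}\prod_i\rho(y_i\mid x_i).\tag{3.4}$$

The posterior is the quotient of these two quantities, which is (3.3).

For the converse, call the law $\tilde P$. Since $w'<1$, we have $\tilde P(y\mid x,0)>0$. Bayes' rule multiplies the odds $w/(1-w)$ by the likelihood ratio, and (3.2) multiplies them by $\beta_y^x$. Hence $\tilde P(y\mid x,1)=\beta_y^x\tilde P(y\mid x,0)$. For $x=0$ this is (3.1) with $\gamma=\tilde P(0\mid0,0)$. For $x=1$, summing over $y$ shows that $p=\tilde P(1\mid1,0)$ satisfies $(1+a)p+(1-b)(1-p)=1$, so $p=\lambda$. □

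The learner predicts a single bit. As in [5], prediction 1 has loss zero if $\boldsymbol y=1^n$, prediction 0 has loss zero if $\boldsymbol y=0^n$, and the loss is one in all other cases. We abbreviate the normalizing factors of these two vector-labels to

$$N_1=\prod_{i:\,x_i=1}(1+aw_i),\qquad N_0=\prod_{i:\,x_i=1}(1-bw_i).$$

**Theorem 2.** *Let the current posterior be $Q_{\boldsymbol w}$ and let $m=\sum_ix_i$. The Bayes optimal prediction, with ties resolved as 0, is 1 exactly when*

$$\ln\frac{N_1}{N_0}>\tau_m,\qquad\text{where }\ \tau_m=m\ln\frac ab+(n-m)\ln g.\tag{3.5}$$

*Equivalently, it is 1 exactly when $\boldsymbol x\cdot\boldsymbol z>n\ln g$, where*

$$z_i=\ln\left(\frac{gb}{a}\cdot\frac{1+aw_i}{1-bw_i}\right).$$

*A quotient with zero denominator is read as $+\infty$.*

**Proof.** Prediction 1 has the smaller expected loss exactly when $1^n$ is more probable than $0^n$. By (3.4), this means

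$$\lambda^m(1-\gamma)^{n-m}N_1>(1-\lambda)^m\gamma^{n-m}N_0.$$

Since $(1-\lambda)/\lambda=a/b$, this is (3.5). Adding $m\ln(gb/a)$ to both sides of (3.5) gives the second form. □

These two rules define Bayes-BEG. To apply it to ordinary examples, we read the label $y$ as the vector-label $y^n$. Fig. 1 shows its mistake-driven version.

> **Input:** $n\ge2$, $\ 0\le\beta_0<1<\beta_1$, $\ 0<\gamma<1$.
>
> **Initialization:** $w_i=1/n$ for every $i$.
>
> **Prediction rule:** Predict 1 if (3.5) holds and 0 if it does not.
>
> **Update function:** Given the label $y$, replace each $w_i$ by $w_i\beta_y^{x_i}/(1-w_i+w_i\beta_y^{x_i})$.
>
> **Update policy:** Update only when the prediction was wrong.

Fig. 1. The algorithm MD-Bayes-BEG of [5].

## 4. Mistake bounds for MD-Bayes-BEG

From now on the examples are arbitrary, and $M(S)$ denotes the number of mistakes of MD-Bayes-BEG on $S$. The weights stay in $[0,1)$, so $N_0$ and $N_1$ are positive. Identity (3.3) uses no probabilistic assumption, and for an update on $(\boldsymbol x,y)$ it reads

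$$Q_{\boldsymbol w'}(\boldsymbol d)=Q_{\boldsymbol w}(\boldsymbol d)\,\frac{\beta_y^{\boldsymbol d\cdot\boldsymbol x}}{N_y}.\tag{4.1}$$

### 4.1. The progress made on a mistake

The following lemma is the central step.

**Lemma 1.** *If the algorithm predicts 0, then $\ln N_1\le(1-\lambda)\tau_m$. If it predicts 1, then $\ln N_0\le-\lambda\tau_m$.*

**Proof.** From $1+u\le e^u$ we get $\ln N_1\le a\,\boldsymbol w\cdot\boldsymbol x$ and $\ln N_0\le-b\,\boldsymbol w\cdot\boldsymbol x$. Since $\lambda a=(1-\lambda)b$,

$$\lambda\ln N_1+(1-\lambda)\ln N_0\le0.\tag{4.2}$$

With $R=\ln(N_1/N_0)$, this can be written either as $\ln N_1\le(1-\lambda)R$ or as $\ln N_0\le-\lambda R$. Prediction 0 means $R\le\tau_m$, and prediction 1 means $R>\tau_m$. □

**Lemma 2.** *Suppose that $g>1$ and that $\delta>0$ satisfies*

$$\lambda\tau_m\ge\delta\quad\text{and}\quad\ln\beta_1-(1-\lambda)\tau_m\ge\delta\qquad(1\le m\le n).\tag{4.3}$$

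*Then $M(S)\le(1+k\ln n)/\delta$ for every $S$ consistent with a monotone disjunction $\boldsymbol d$ of size $k\ge1$.*

**Proof.** The zero instance has label 0 and is predicted 0, because $N_0=N_1=1$ and $\tau_0>0$. So $m\ge1$ on every mistake.

On a mistake with $y=0$ we have $\boldsymbol d\cdot\boldsymbol x=0$, and the multiplier in (4.1) is $1/N_0$. On a mistake with $y=1$ we have $\boldsymbol d\cdot\boldsymbol x\ge1$, and the multiplier is at least $\beta_1/N_1$. By Lemma 1 and (4.3), it is at least $e^\delta$ in both cases. Initially

$$Q_{\boldsymbol w}(\boldsymbol d)=n^{-k}(1-1/n)^{n-k}\ge n^{-k}(1-1/n)^{n-1}\ge n^{-k}/e.\tag{4.4}$$

A probability cannot exceed one, so $e^{\delta M(S)}n^{-k}/e\le1$. □

### 4.2. The noise-free case

We now check (4.3) for the two parameter settings of [5]. In each theorem, the rightmost expression is the bound stated there.

**Theorem 3.** *For $n\ge2$ put $c=((e+1)/(e-1))^{1/n}$, and take $\beta_0=0$, $\beta_1=1+c$ and $\gamma=c/(1+c)$. If $S$ is consistent with a monotone disjunction of size $k\ge1$, then*

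$$M(S)\le\frac{10}{3}(1+k\ln n)\le6.41+2.48\,k\left(1+\log_{1+c}\frac{2(n-1)}{e-1}\right).$$

**Proof.** Here $a=g=c$ and $b=1$. Thus every $\tau_m$ equals $\theta=\ln\frac{e+1}{e-1}$, and $0.77<\theta<0.78$. Since $1<c<3/2$, we have $\lambda=1/\beta_1>0.4$, so $\lambda\theta>0.3$. The function $u\mapsto\ln u+\theta/u$ increases for $u>\theta$, and $\beta_1>2$. Therefore

$$\ln\beta_1-(1-\lambda)\theta=\ln\beta_1+\frac{\theta}{\beta_1}-\theta>\ln2-\frac\theta2>0.3.$$

Lemma 2 with $\delta=0.3$ gives the first inequality.

It remains to compare the two bounds. From $c^n<4$ we get $1+c<2c<2^{1+2/n}$. Bernoulli's inequality with exponent $2/n\le1$ gives $(n/2)^{2/n}\le2-2/n$, that is, $(n/2)^{1+2/n}\le n-1$. Together these yield $\log_{1+c}(n-1)\ge\log_2(n/2)$. As $2>e-1$, the rightmost expression is at least $6.41+2.48\,k\log_2n$. This suffices, because $2.48/\ln2>10/3$. □

**Theorem 4.** *For $n\ge2$ put $q=16/10$ and $\varepsilon=9/10$, and take*

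$$\frac{\gamma}{1-\gamma}=q^{1/(n-1)},\qquad
\beta_1=1+\frac{q^{3/2}-1+\varepsilon}{1+q},\qquad
\beta_0=1-\frac{q^{3/2}-1+\varepsilon}{(1+q)\,q^{1/(2(n-1))}}.$$

*If $S$ is consistent with a monotone disjunction of size $k\ge1$, then*

$$M(S)\le9.7\,(1+k\ln n)\le29.96+9.82\,k\ln(n-1)+12.14\,k.$$

**Proof.** Here $0.73<a<0.74$ and $1<a/b=\sqrt g\le\sqrt q<1.27$. Hence $\ln\beta_1>0.54$ and $\lambda=1/(1+\sqrt g)>0.44$. Also

$$\tau_m=\frac{n-m/2}{n-1}\,\ln q.$$

For $1\le m\le n$ the fraction lies between $1/2$ and $3/2$. Since $0.47<\ln q<0.471$, we get $0.235<\tau_m<0.71$. Consequently

$$\lambda\tau_m>0.44\cdot0.235>\frac1{9.7},\qquad
\ln\beta_1-(1-\lambda)\tau_m>0.54-0.56\cdot0.71>\frac1{9.7}.$$

Lemma 2 gives the first inequality. The second follows from $\ln n\le\ln(n-1)+1$. □

### 4.3. Attribute errors

No bound for MD-Bayes-BEG on noisy sequences is given in [5]. Lemma 1 does not involve the target, so noise affects only the numerator in (4.1), and the argument extends.

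**Theorem 5.** *Take the parameters of Theorem 4. If a monotone disjunction $\boldsymbol d$ of size $k\ge1$ has at most $A$ attribute errors on $S$, then*

$$M(S)\le9.7\,(1+k\ln n)+13.5\,A.$$

**Proof.** We have shown that (4.3) holds with $\delta=1/9.7$. Also $\beta_0>1/4$ and $\beta_1<4$, because $b<a<0.74$. We claim that a mistake on an example with $r$ attribute errors multiplies $Q_{\boldsymbol w}(\boldsymbol d)$ by at least $e^\delta4^{-r}$. The case $r=0$ is in the proof of Lemma 2, so let $r\ge1$.

If $y=0$, then the prediction was 1, so $m\ge1$. By Lemma 1 and (4.3), the multiplier is $\beta_0^r/N_0\ge e^\delta4^{-r}$.

If $y=1$, then $r=1$ and the multiplier is $1/N_1$. For $m\ge1$ this is at least $e^\delta/\beta_1$, again by Lemma 1 and (4.3). For $m=0$ it equals 1. Both values exceed $e^\delta/4$, which proves the claim.

By (4.4) we now have $\delta M(S)\le1+k\ln n+A\ln4$. Finally, $9.7\ln4<13.5$. □

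## 5. Conclusions

The derivation of Bayes-BEG and its worst-case analysis both rest on the factors $N_0$ and $N_1$. Their ratio determines the prediction, one of them normalizes the update, and (4.2) says that $N_1^{\lambda}N_0^{1-\lambda}\le1$. Working with these factors avoids any study of how the individual transformed weights $z_i$ change.

For $\beta_0=0$, the leading coefficient of $k\ln n$ falls from $2.48/\ln2\approx3.58$ to $10/3$, confirming the expectation in [5] that this bound could be tightened. For the setting with $\beta_0>0$, the same argument shows that each attribute error adds only a constant to the mistake bound. We rounded the constants to keep the checks short and have not optimized them.

## References

[1] P. Auer, M.K. Warmuth, Tracking the best disjunction, Mach. Learning 32 (1998) 127–150.

[2] T. Bylander, The binary exponentiated gradient algorithm for learning linear functions, Proc. 10th Annual Conference on Computational Learning Theory, 1997.

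[3] N. Cesa-Bianchi, D.P. Helmbold, S. Panizza, On Bayes methods for on-line Boolean prediction, Algorithmica 22 (1998) 112–137.

[4] A.J. Grove, N. Littlestone, D. Schuurmans, General convergence results for linear discriminant updates, Mach. Learning 43 (2001) 173–210.

[5] D.P. Helmbold, S. Panizza, M.K. Warmuth, Direct and indirect algorithms for on-line learning of disjunctions, Theoret. Comput. Sci. 284 (2002) 109–142 (earlier version in EuroCOLT 1999).

[6] N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm, Mach. Learning 2 (1988) 285–318.

[7] N. Littlestone, Mistake bounds and logarithmic linear-threshold learning algorithms, Ph.D. Thesis, Technical Report UCSC-CRL-89-11, University of California Santa Cruz, 1989.

[8] N. Littlestone, Mistake-driven Bayes sports: bounds for symmetric apobayesian learning algorithms, Technical report, NEC Research Institute, Princeton, NJ, 1996.

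[9] N. Littlestone, C. Mesterharm, An apobayesian relative of Winnow, Advances in Neural Information Processing Systems 9, 1997, pp. 204–210.

[10] N. Littlestone, M.K. Warmuth, The weighted majority algorithm, Inform. Comput. 108 (1994) 212–261.
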